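# Impulse Control of Standard Brownian Motion with Discounted Quadratic Cost: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes, Stockbridge and Zhu used linear programming over measures to show that a symmetric band policy optimally controls a standard Brownian motion under a discounted quadratic running cost, a positive fixed cost and a nonnegative proportional cost. This note gives a short proof of their theorem, for every initial position and over all admissible policies. One constant is chosen so that the area under the positive part of an explicit concave function equals the fixed cost. This choice produces the thresholds, proves their uniqueness and bounds the gain from every impulse. The rest needs only Itô's formula for $C^2$ functions.

**Keywords:** Impulse control · Discounted criterion · Band policy · Area condition

## 1 Introduction

A controller who pays a fixed fee for each action should tolerate small deviations and correct large ones. For a standard Brownian motion with discounted quadratic cost, Helmes, Stockbridge and Zhu [6, Theorem 10] make this precise: it is optimal to wait until the distance from the origin is at least $y_*$ and then to reduce that distance to $z_*$, where $(y_*,z_*)$ minimizes an explicit ratio. Their proof treats bounded policies started inside the band by linear programming, then other initial positions by duality, and finally unbounded policies. The purpose of this note is to prove the whole theorem in one pass. The thresholds come from one application of the intermediate value theorem, so no free boundary system or first-order system has to be solved.

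Band policies were studied for linear holding costs in [2,5] and for quadratic costs in [1]. The closest works are those of Øksendal [8], who treats the present model by quasi-variational inequalities, and of Dai and Yao [3], who allow drift and general convex holding costs. Both take the proportional cost to be positive. The ingredients used here are classical, and the simplification lies in how they are combined. Lower bounds from Itô's formula appear in [3,5]. Area conditions are among the free boundary equations of [3], where one also finds the use of the second derivative at the threshold and of integrability in time to remove the terminal term. Replacing a ratio by a parametrized difference is Dinkelbach's device [4], and thresholds appear as endpoints of a level set in [9]. Smoothing a subsolution by averaging its translates is familiar from [7].

Let $W$ be a standard Brownian motion and $\{\mathcal F_t\}$ its filtration. A policy $(\tau,Y)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_k}$-measurable impulses $Y_k$. It produces the process

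$$X(t)=x_0+W(t)+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}Y_k,\qquad X(0-)=x_0 .$$

Fix $\alpha>0$, $k_1>0$ and $k_2\ge0$, and put $c_0(x)=x^2$ and $c_1(y,z)=k_1+k_2|y-z|$. The cost incurred up to time $t$ is

$$C(t)=\int_0^t e^{-\alpha s}c_0(X(s))\,ds+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}e^{-\alpha\tau_k}c_1(X(\tau_k-),X(\tau_k)).$$

The quantity to be minimized is $J(\tau,Y;x_0)=\mathbb E[\lim_{t\to\infty}C(t)]$, and a policy is *admissible* when it is finite.

Two observations about policies suffice. First, infinitely many impulses in a bounded time interval have infinite cost, so $\tau_k\to\infty$ a.s. under an admissible policy. Second, a jump of $X$ at time $s$ is charged at least $c_1(X(s-),X(s))$ before discounting. By the triangle inequality, this remains true if simultaneous impulses are instead charged $k_1+k_2|Y_k|$ each, so the proof covers both conventions.

## 2 Area Condition and Optimal Policy

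Write $\beta=\sqrt{2\alpha}$, $Lf=\alpha f-\tfrac12f''$ and $Bf(y,z)=f(y)-f(z)$. The ratio that defines the thresholds in [6] is

$$F(y,z)=\frac{c_1(y,z)-(y^2-z^2)/\alpha}{\cosh\beta y-\cosh\beta z},\qquad |z|<|y|.$$

For $\lambda>0$ define

$$u_\lambda(x)=\frac{\alpha x^2+1}{\alpha^2}-\lambda\cosh\beta x,\qquad q_\lambda(x)=u_\lambda'(x)-k_2=\frac{2x}{\alpha}-k_2-\lambda\beta\sinh\beta x .$$

The function $u_\lambda$ is even and satisfies $Lu_\lambda=c_0$. On $[0,\infty)$, the function $q_\lambda$ is strictly concave, starts at $-k_2\le0$ and tends to $-\infty$.

### 2.1 Determination of the Thresholds

On $[0,\infty)$ the positive part $q_\lambda^+$ has compact support and is nonincreasing in $\lambda$. By dominated convergence, $\int_0^\infty q_\lambda^+\,dx$ is continuous in $\lambda>0$ and tends to $0$ as $\lambda\to\infty$. By monotone convergence, it tends to $\infty$ as $\lambda\downarrow0$. We may therefore fix $\lambda>0$ such that

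$$\int_0^\infty q_\lambda^+(x)\,dx=k_1. \tag{1}$$

From now on $u=u_\lambda$ and $q=q_\lambda$. Since $k_1>0$, the function $q$ is positive somewhere on $[0,\infty)$. By its shape, it has two zeros $0\le z_*<y_*$, is positive between them and is negative elsewhere on $[0,\infty)$. In particular,

$$u'(y_*)=k_2,\qquad u''(y_*)\le0,\qquad 2y_*>\alpha k_2, \tag{2}$$

the last because $0=q(y_*)<2y_*/\alpha-k_2$.

**Proposition 1.** *The minimum of $F$ is $-\lambda$, and $(y_*,z_*)$ is the unique minimizer with nonnegative components. Moreover,*

$$Bu(y_*,z_*)=c_1(y_*,z_*). \tag{3}$$

*Proof.* Since $F(y,z)\ge F(|y|,|z|)$, it is enough to consider $0\le z<y$. By (1),

$$\big(F(y,z)+\lambda\big)(\cosh\beta y-\cosh\beta z)=c_1(y,z)-Bu(y,z)=\int_0^\infty q^+\,dx-\int_z^y q\,dx .$$

The right-hand side is nonnegative, and it vanishes exactly when $[z,y]=[z_*,y_*]$. $\square$

**Remark 2.** *Since $q(0)=-k_2$, one has $z_*>0$ when $k_2>0$ and $z_*=0$ when $k_2=0$. In the latter case the "positive components" of [6] must be read as nonnegative. No step below distinguishes the two cases.*

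### 2.2 The Candidate Value Function

By Proposition 1, $u(x)=(\alpha x^2+1)/\alpha^2+F(y_*,z_*)\cosh\beta x$. The value function asserted in [6] is therefore

$$\widehat V(x)=\begin{cases}u(x), & |x|\le y_*,\\ k_1+k_2(|x|-z_*)+u(z_*), & |x|>y_*.\end{cases}$$

By (3), the second line equals $u(y_*)+k_2(|x|-y_*)$. Thus, by (2), $\widehat V$ continues $u$ along its tangent lines at $\pm y_*$. In particular, $\widehat V'$ exists everywhere and is bounded and Lipschitz.

**Lemma 3.** *$L\widehat V\le c_0$ on $\mathbb R\setminus\{\pm y_*\}$, and $B\widehat V\le c_1$ on $\mathbb R^2$.*

*Proof.* For $|x|<y_*$ we have $L\widehat V=Lu=c_0$. For $|x|>y_*$, the identity $\alpha u(y_*)=y_*^2+\tfrac12u''(y_*)$ and (2) give

$$c_0(x)-L\widehat V(x)=(|x|-y_*)(|x|+y_*-\alpha k_2)-\tfrac12u''(y_*)\ge0 .$$

Next, $u'=k_2+q$ is concave on $[0,y_*]$ with end values $0$ and $k_2$, so it is nonnegative there. Hence $0\le\widehat V'\le k_2+q^+$ on $[0,\infty)$. Since $\widehat V$ is even, (1) gives for all real $y,z$

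$$B\widehat V(y,z)=\int_{|z|}^{|y|}\widehat V'(x)\,dx\le k_2\big||y|-|z|\big|+k_1\le c_1(y,z).\qquad\square$$

### 2.3 Optimality Among All Admissible Policies

Let $(\tau^*,Y^*)$ be the policy that intervenes whenever $|X(t-)|\ge y_*$ and moves the process to $\operatorname{sgn}(X(t-))\,z_*$. That is,

$$\tau_1^*=\inf\{t\ge0:|X(t-)|\ge y_*\},\qquad \tau_{k+1}^*=\inf\{t>\tau_k^*:|X(t-)|=y_*\},$$

$$Y_k^*=\operatorname{sgn}(X(\tau_k^*-))\,z_*-X(\tau_k^*-).$$

Between successive interventions $W$ moves by at least $y_*-z_*$. By continuity of $W$, the times $\tau_k^*$ are therefore distinct and tend to $\infty$.

**Theorem 4** ([6, Theorem 10]). *Let $\alpha>0$, $k_1>0$, $k_2\ge0$ and $x_0\in\mathbb R$. Then $(\tau^*,Y^*)$ is admissible, and every admissible policy $(\tau,Y)$ satisfies*

$$J(\tau,Y;x_0)\ \ge\ \widehat V(x_0)\ =\ J(\tau^*,Y^*;x_0).$$

*Proof.* For $f\in C^2(\mathbb R)$ and any policy with $\tau_k\to\infty$, Itô's formula reads

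$$f(x_0)+M(t)=e^{-\alpha t}f(X(t))+\int_0^te^{-\alpha s}Lf(X(s))\,ds+\sum_{0\le s\le t}e^{-\alpha s}Bf(X(s-),X(s)). \tag{4}$$

The sum runs over the finitely many jumps of $X$. The term $M(t)=\int_0^te^{-\alpha s}f'(X(s))\,dW(s)$ has mean zero whenever $f'(X)$ is bounded.

*The cost of $(\tau^*,Y^*)$.* Suppose $|x_0|\le y_*$ and take $f=u$. Then $|X|\le y_*$, and each jump goes from $y_*$ to $z_*$ or from $-y_*$ to $-z_*$. By $Lu=c_0$ and (3), the last two terms of (4) add up to $C(t)$. Hence

$$u(x_0)=e^{-\alpha t}\,\mathbb E[u(X(t))]+\mathbb E[C(t)].$$

Letting $t\to\infty$ gives $J(\tau^*,Y^*;x_0)=u(x_0)=\widehat V(x_0)$. If $|x_0|>y_*$, the process coincides for $t\ge0$ with the one started at $\operatorname{sgn}(x_0)\,y_*$, and its impulse at time $0$ costs an additional $k_2(|x_0|-y_*)$. The total is again $\widehat V(x_0)$.

*The lower bound.* Fix $\varepsilon>0$ and take

$$f(x)=\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}\widehat V(x+h)\,dh-\frac{\varepsilon^2}{3\alpha}.$$

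Since $\widehat V'$ is bounded and Lipschitz, $f$ is $C^2$, $f'$ is bounded, and $f''$ is the corresponding average of $\widehat V''$. The average of $(x+h)^2$ is $x^2+\varepsilon^2/3$, and $c_1(y+h,z+h)=c_1(y,z)$. Averaging the inequalities of Lemma 3 therefore gives $Lf\le c_0$ and $Bf\le c_1$ everywhere.

Now let $(\tau,Y)$ be admissible, with cost $J$. The last two terms of (4) add up to at most $C(t)$. Since $f'$ is bounded, $f(x)\le K(1+x^2)$ for some $K>0$. Taking expectations in (4) yields

$$f(x_0)-J\le Ke^{-\alpha t}\,\mathbb E[1+X(t)^2]\qquad\text{for all }t\ge0 .$$

The integral of the right-hand side over $t\in[0,\infty)$ is at most $K(1/\alpha+J)<\infty$, so the constant on the left cannot be positive. Thus $J\ge f(x_0)$, and $f(x_0)\to\widehat V(x_0)$ as $\varepsilon\downarrow0$. $\square$

**Remark 5.** *Taking (1) as the definition of $\lambda$ settles together several points that are argued separately in [6]: existence and uniqueness of the minimizer of $F$, smooth fit at $\pm y_*$, and all cases of the impulse inequality. Inequality (14) of [6] is equivalent to $q'(y_*)\le0$, which holds because $q$ passes from positive to negative at $y_*$. Since the lower bound applies directly to arbitrary impulses, the preliminary reductions of the policy class, the restricted problem, the occupation measures and the linear programs are not needed. Neither is the extension of Itô's formula beyond $C^2$ functions that is used in [3,6]. The argument does rely on the symmetry and the quadratic cost of this model, and it does not reprove the more general theorem of [3].*
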